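\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{An Elementary Approach to the Consistency of\\ Doubled Adjacency Spectral Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubled Adjacency Spectral Embedding (DASE) represents the nodes of a network by the leading singular vectors of its squared adjacency matrix. The main theorem of Park, Nunes and Roy states that, in a large directed stochastic block model on $N$ nodes, $k$-means applied to this embedding misclusters $O(N^{-2}\log N)$ nodes with probability at least $1-4N^{-2}$. We give a proof, about a page long, of a stronger statement: beyond an explicit value of $N$, no node is misclustered, with probability at least $1-2N^{-2}$. The proof quotes only the inequalities of Hoeffding and Weyl. It reads the cluster centres off the singular value equation and deduces their separation from the orthonormality of the sample singular vectors, so no subspace perturbation theorem is needed. The same argument covers undirected graphs, scaled embeddings and core-periphery networks.
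\end{abstract}

\noindent\textbf{Keywords:} Doubled Adjacency Spectral Embedding; exact recovery; $k$-means; stochastic block model.

\section{Introduction}\label{sec:intro}

A standard way to find communities in a network is to embed its nodes using a few singular vectors of an associated matrix, and then to cluster the embedded points. Guarantees for such procedures are usually proved under the stochastic block model \citep{holland1983}, by showing that the sample singular vectors are close to a rotation of the population ones. \citet{rohe2011} and \citet{sussman2012} do this in the Frobenius norm with the Davis--Kahan theorem, and obtain bounds on the number of misclustered nodes. Excluding errors altogether calls for control of every row of the embedding. \citet{lyzinski2014} achieve this for Adjacency Spectral Embedding (ASE) in undirected, positive semidefinite models with distinct non-zero eigenvalues, and general row-wise perturbation bounds are given by \citet{cape2019} and \citet{pensky2024}, among others. For directed graphs, \citet{aalipur2026} prove exact recovery for a non-spectral method based on neighbourhood smoothing.

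\citet{park2025} proposed embedding the square of the adjacency matrix $A$, a method they call Doubled Adjacency Spectral Embedding (DASE). Their main result (their Theorem~1) bounds the \emph{number} of misclustered nodes by a quantity tending to zero, and so amounts to exact recovery in large graphs. Their argument, the only one we know of for this result, has five parts: a concentration bound for a product of four adjacency matrices, singular value estimates, the Davis--Kahan theorem, a separation lemma for the population singular vectors, and a count of errors. The first part applies Hoeffding's inequality to the products $A_{ui}A_{iw}A_{vj}A_{jw}$, which share factors and are not independent, so it is not justified as written. One could instead build a proof on Theorem~3.7 of \citet{cape2019} or Theorem~4 of \citet{pensky2024}. These rest on a four-term Procrustes expansion and on $\sin\Theta$ bounds, and a separation lemma would still be required.

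In this article, we prove the theorem without introducing the population singular vectors of the squared matrix at all. Clustering succeeds once the embedded points lie near \emph{some} well-separated centres, one for each block. The singular value equation supplies such centres, because it writes the embedding as a block-constant matrix plus a remainder with small rows. The centres cannot collapse, because the embedding has orthonormal columns. This short argument (Lemma~\ref{lem:centres}) takes the place of the Davis--Kahan theorem, the Procrustes expansion and the separation lemma together. Its only probabilistic input is that each off-diagonal entry of $A^2$ is a sum of independent Bernoulli variables.

Several ingredients come from earlier work. The entrywise use of Hoeffding's inequality follows \citet{rohe2011} and \citet{sussman2012}, and the $k$-means step (Lemma~\ref{lem:kmeans}) is due to \citet{lyzinski2014}; both are proved in full below. The identity from which Lemma~\ref{lem:centres} starts is standard, and appears in Remark~3.2 of \citet{cape2019} as motivation for their expansion. Comparing sample eigenvectors with a data-dependent, non-orthogonal transform of the truth is a familiar device in factor analysis \citep{bai2002}. Our contribution is the observation that this identity and orthonormality already suffice for DASE.

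Section~\ref{sec:background} recalls the model and the clustering procedure. The results are stated in Section~\ref{sec:theory}, first for general graphs and then for core-periphery graphs, and Section~\ref{sec:concs} concludes. All proofs are in Appendix~\ref{app:proofs}; that of the main theorem occupies Appendix~\ref{app:main}.

\section{Background}\label{sec:background}

We write $[N]=\{1,\dots,N\}$. For a matrix $M$, the $u$-th row is $M_u$, the $j$-th largest singular value is $\sigma_j(M)$, and the spectral and Frobenius norms are $\norm{M}$ and $\norm{M}_F$. Vector norms are Euclidean.

\subsection{The Stochastic Block Model}

\begin{definition}[\citealp{holland1983}]\label{def:sbm}
Let $B\in[0,1]^{K\times K}$ and $\theta:[N]\to[K]$. In the directed stochastic block model, $A_{uu}=0$ and, given $\theta$, the entries $A_{uv}$ with $u\ne v$ are independent Bernoulli variables with means $B_{\theta(u)\theta(v)}$. In the undirected model, $A$ and $B$ are symmetric and the entries with $u<v$ are independent.
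\end{definition}

We take $K\ge2$, as there is nothing to prove for one block. Let $Z\in\{0,1\}^{N\times K}$ have $Z_{uk}=1$ exactly when $\theta(u)=k$. Then $D_n=Z^\top Z=\diag(n_1,\dots,n_K)$ lists the block sizes. Put
\[
Q=ZBZ^\top,\qquad \tilde B=BD_nB,\qquad \tilde Q=QQ=Z\tilde BZ^\top,\qquad \tilde A=AA .
\]

\subsection{Graph Clustering with DASE}

Let the diagonal matrix $\tilde\Sigma$ hold the $d$ largest singular values of $\tilde A$, and let $\tilde U,\tilde V\in\R^{N\times d}$ hold the corresponding left and right singular vectors, from any singular value decomposition. The embedding in the theorem of \citet{park2025} is $\tilde W=[\tilde U\,|\,\tilde V]$. The rows of an embedding $X$ are clustered by the $k$-means criterion
\begin{equation}\label{eq:clust}
(\hat\nu,\hat\theta)\in\operatorname*{arg\,min}_{\nu,\,\vartheta}\ \sum_{u=1}^N\norm{X_u-\nu_{\vartheta(u)}}^2,
\end{equation}
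where the minimum is over centroids $\nu_1,\dots,\nu_K$ and maps $\vartheta:[N]\to[K]$. With $H_K$ the set of permutations of $[K]$, the number of misclustered nodes is
\[
\err(\hat\theta)=\min_{\rho\in H_K}\bigl|\{u\in[N]:\theta(u)\ne\rho(\hat\theta(u))\}\bigr| .
\]

\section{Theoretical Properties of Clustering with DASE}\label{sec:theory}

\subsection{Notation and Assumptions}

We work under the hypotheses of \citet{park2025}, with $K$ and $d$ known.

\begin{description}
\item[A1.] The graph follows Definition~\ref{def:sbm} with a fixed matrix $B$, and there are constants $\tilde\pi,\tilde b>0$ such that $\min_k n_k\ge\tilde\pi N$ and $\sigma_d(\tilde B)\ge\tilde bN$.
\item[A2.] The rank of $B$ is $d$.
\item[A3.] There are $\tilde\nu,\tilde\mu\in\R^{K\times d}$ with $\tilde B=\tilde\nu\tilde\mu^\top$, and a constant $\hat\beta>0$, such that
\[
\max\{\norm{\tilde\nu_k-\tilde\nu_l},\norm{\tilde\mu_k-\tilde\mu_l}\}>\hat\beta N\qquad\text{for all }k\ne l .
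\]
\end{description}

In that paper the two bounds in A1 are standing assumptions, written as equalities. They concern the realised block sizes, so probabilities below are conditional on $\theta$ unless stated otherwise.

Let $B=L\Lambda R^\top$ be a singular value decomposition, with $L,R\in\R^{K\times d}$, and set
\[
\delta=\min_{k\ne l}\ \max\{\norm{L_k-L_l},\norm{R_k-R_l}\}.
\]
This number depends only on $B$. Since $L$ and $R$ have orthonormal columns, $\delta\le\sqrt2$, with equality when $d=K$.

\subsection{Consistency for General Graphs}

Theorem~1 of \citet{park2025} asserts that, for directed graphs satisfying A1--A3, clustering the rows of $\tilde W$ gives
\begin{equation}\label{eq:pnr}
\err(\hat\theta)\le\frac{2^4\,3^2}{\hat\beta^2(\tilde b\tilde\pi)^5}\cdot\frac{(N-1)^4}{N^4}\cdot\frac{\log N}{N^2}
\end{equation}
with probability at least $1-4N^{-2}$. This is a statement about large $N$: their Appendix~A declares all of the results to be asymptotic, and their proof takes $N$ sufficiently large. We prove it in the following stronger form.

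\begin{theorem}\label{thm:main}
Let the graph be directed and satisfy A1--A3. Then $\delta>0$. If $N\ge5$ and
\begin{equation}\label{eq:threshold}
\frac{N}{\log N}\ge\frac{1600}{\delta^2\,\tilde b^2\,\tilde\pi^3},
\end{equation}
then, with probability at least $1-2N^{-2}$, every minimiser of \eqref{eq:clust} for $X=\tilde W$ has $\err(\hat\theta)=0$. In particular, for all sufficiently large $N$, the bound \eqref{eq:pnr} holds with probability at least $1-4N^{-2}$.
\end{theorem}

See Appendix~\ref{app:main} for the proof. It allows $d<K$ and repeated singular values. Assumption A3 serves only to show that $\delta>0$, so the normalisation of $\tilde\nu$ and $\tilde\mu$ plays no role. The restriction to large $N$ loses nothing, since Appendix~\ref{app:large} shows that \eqref{eq:pnr} is false unless $N$ is required to exceed a threshold depending on $B$.

The other versions of the procedure need only small changes to the argument.

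\begin{corollary}\label{cor:variants}
\leavevmode
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} holds for undirected graphs with $X=\tilde U$.
\item[(ii)] It holds for the scaled embeddings $[\tilde U\tilde\Sigma^{1/2}\,|\,\tilde V\tilde\Sigma^{1/2}]$ (directed) and $\tilde U\tilde\Sigma^{1/2}$ (undirected), once the right side of \eqref{eq:threshold} is multiplied by $2/(\tilde b\tilde\pi)$.
\item[(iii)] Let the labels be drawn independently from a positive probability vector $\pi$, and suppose that $\rank(B\diag(\pi)B)=\rank(B)=d$ and $\delta>0$. For each of these embeddings and all large $N$, the unconditional probability that $\err(\hat\theta)=0$ is at least $1-4N^{-2}$.
\end{enumerate}
\end{corollary}

This contains Corollary~1 of \citet{park2025}, and is proved in Appendix~\ref{app:variants}.

\subsection{Consistency for Core-periphery Graphs}

The core-periphery model of \citet{park2025} has $K=d=2$ and $B_{22}<B_{12},B_{21}<B_{11}$. Only the rank condition matters for our argument. Write $b=\sigma_d(B)$.

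\begin{corollary}\label{cor:core}
Let the graph be directed, with $K=\rank(B)=2$ and $n_1,n_2\ge\tilde\pi N$. If $N\ge5$ and $N/\log N\ge800/(b^4\tilde\pi^5)$, then clustering the rows of $\tilde W$ gives $\err(\hat\theta)=0$ with probability at least $1-2N^{-2}$. Almost surely, $\err(\hat\theta)=0$ for all but finitely many $N$.
\end{corollary}

This implies their Theorem~2. The proof is in Appendix~\ref{app:core}.

\section{Conclusion}\label{sec:concs}

We have shown that exact recovery by DASE follows from three elementary facts. The off-diagonal entries of $A^2$ concentrate; the singular value equation then places the embedded nodes near well-separated centres; and $k$-means recovers any such configuration. As in \citet{park2025}, the result concerns a global minimiser of the $k$-means criterion.

Because \eqref{eq:threshold} is explicit, it can also be applied with $B=\alpha_NB_0$ for a fixed $B_0$, and it then asks that $\alpha_N$ exceed a constant multiple of $(\log N/N)^{1/4}$. We have not tried to optimise this range or the constants, and we make no claim for sparser graphs.

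\appendix

\section{Proofs of the Results}\label{app:proofs}

\paragraph{Standard facts.}
Hoeffding's inequality states that a sum $S$ of $m$ independent $[0,1]$-valued variables satisfies $\PP(|S-\mathbb{E}S|>t)\le2e^{-2t^2/m}$ \citep{hoeffding1963}. The max--min formula states that $\sigma_d(M)$ is the maximum, over $d$-dimensional subspaces, of the minimum of $\norm{Mx}$ over unit vectors $x$ in the subspace. It implies Weyl's inequality $\sigma_d(M)\ge\sigma_d(P)-\norm{M-P}$ \citep{horn1985}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the only probabilistic step.

\begin{proposition}\label{prop:rows}
Let $N\ge5$, and let the graph be directed or undirected. With probability at least $1-2N^{-2}$, every row and every column of $E=\tilde A-\tilde Q$ has norm at most $2N\sqrt{\log N}$.
\end{proposition}

\begin{proof}
For $u\ne v$ we have $\tilde A_{uv}=\sum_{w\ne u,v}A_{uw}A_{wv}$. No edge occurs twice in this sum, so its $N-2$ terms are independent, with means $Q_{uw}Q_{wv}$. The sum defining $\tilde Q_{uv}$ has two further terms, so $|\mathbb{E}\tilde A_{uv}-\tilde Q_{uv}|\le2$. By Hoeffding's inequality and then Cauchy--Schwarz, with probability at least $1-2N^{-4}$,
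\[
E_{uv}^2\le\bigl(\sqrt{2(N-2)\log N}+2\bigr)^2\le2N(\log N+1).
\]
With probability at least $1-2N^{-2}$ this holds for all $u\ne v$. Since $|E_{uu}|\le N$ always, each row and column then has squared norm at most $N^2(2\log N+3)\le4N^2\log N$.
\end{proof}

The next lemma is the key step. It produces the centres and separates them at the same time.

\begin{lemma}\label{lem:centres}
Let $P=ZLG$, where $L\in\R^{K\times d}$ has orthonormal columns and $G\in\R^{d\times N}$. Let $\sigma_d(P)\ge\tau>0$ and $0<\eta<1$, and let $M\in\R^{N\times N}$ be such that every row of $M-P$ has norm at most $\eta\tau/(2\sqrt N)$. Then $\sigma_d(M)\ge\tau/2$. Moreover, if $U$ holds the $d$ leading left singular vectors of $M$, there is $C\in\R^{K\times d}$ such that, for all $u\in[N]$ and $k,l\in[K]$,
\[
\norm{U_u-C_{\theta(u)}}\le\frac{\eta}{\sqrt N},\qquad
\norm{C_k-C_l}\ge\frac{1-\eta}{\sqrt N}\,\norm{L_k-L_l}.
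\]
\end{lemma}

\begin{proof}
As $\norm{M-P}\le\norm{M-P}_F\le\tau/2$, Weyl's inequality gives $\sigma_d(M)\ge\tau/2$. Let $\Sigma$ and $V$ hold the singular values and right singular vectors matching $U$. The equation $MV=U\Sigma$ reads
\[
U=ZLT+F,\qquad\text{where}\quad T=GV\Sigma^{-1}\in\R^{d\times d},\quad F=(M-P)V\Sigma^{-1}.
\]
Since $\norm{V\Sigma^{-1}}\le2/\tau$, each row of $F$ has norm at most $\eta/\sqrt N$. This is the first bound, with $C=LT$.

It follows that $\norm F\le\eta$. Also $\norm{ZL}\le\sqrt N$, and $U$ has orthonormal columns, so for every unit vector $x\in\R^d$,
\[
1=\norm{Ux}\le\sqrt N\,\norm{Tx}+\eta .
\]
Thus all singular values of the square matrix $T$, and hence of $T^\top$, are at least $(1-\eta)/\sqrt N$. As $C_k-C_l=(L_k-L_l)T$, the second bound follows.
\end{proof}

The last ingredient is the $k$-means step of \citet{lyzinski2014}.

\begin{lemma}\label{lem:kmeans}
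Let $\min_kn_k\ge\tilde\pi N$. Suppose that points $c_1,\dots,c_K$ satisfy $\norm{X_u-c_{\theta(u)}}\le\varepsilon$ for all $u$, and $\norm{c_k-c_l}>6\varepsilon/\sqrt{\tilde\pi}$ for all $k\ne l$. Then every minimiser of \eqref{eq:clust} has $\err(\hat\theta)=0$.
\end{lemma}

\begin{proof}
Put $r=\varepsilon/\sqrt{\tilde\pi}\ge\varepsilon$. The pair $(c,\theta)$ is feasible, so the minimum in \eqref{eq:clust} is at most $N\varepsilon^2\le n_kr^2$ for each $k$. Some node of block $k$ is therefore within $r$ of its fitted centroid, and that centroid is within $2r$ of $c_k$. The $c_k$ are more than $6r$ apart, so these $K$ centroids are distinct, and after relabelling $\norm{\hat\nu_k-c_k}\le2r$ for every $k$. Each node of block $k$ is now within $3r$ of $\hat\nu_k$, and more than $3r$ from every other centroid. A minimiser assigns each node to a nearest centroid, so $\hat\theta=\theta$.
\end{proof}

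\begin{proof}[Proof of Theorem~\ref{thm:main}]
By A1 and A2, $\tilde B=BD_nB=\tilde\nu\tilde\mu^\top$ has rank $d$. Its column space therefore equals those of both $L$ and $\tilde\nu$, so $L_k=L_l$ implies $\tilde\nu_k=\tilde\nu_l$. Likewise $R_k=R_l$ implies $\tilde\mu_k=\tilde\mu_l$. Hence A3 gives $\delta>0$.

Now set
\[
\tau=\tilde b\tilde\pi N^2,\qquad \eta=\frac{4}{\tilde b\tilde\pi}\sqrt{\frac{\log N}{N}},\qquad\text{so that}\qquad \frac{\eta\tau}{2\sqrt N}=2N\sqrt{\log N}.
\]
Condition \eqref{eq:threshold} says that $\eta\le\delta\sqrt{\tilde\pi}/10$. In particular $\eta\le1/10$, because $\delta\le\sqrt2$ and $\tilde\pi\le1/2$. Since $\norm{Zy}\ge\sqrt{\tilde\pi N}\norm y$ for all $y$, the max--min formula, applied on each side of $\tilde Q=Z\tilde BZ^\top$, gives $\sigma_d(\tilde Q)\ge\tilde\pi N\sigma_d(\tilde B)\ge\tau$.

Work on the event of Proposition~\ref{prop:rows}. Lemma~\ref{lem:centres} applies to $M=\tilde A$ with $P=\tilde Q=ZL(\Lambda R^\top Z^\top Q)$. It also applies, with $R$ in place of $L$, to $M=\tilde A^\top$ with $P=\tilde Q^\top=ZR(\Lambda L^\top Z^\top Q^\top)$. Call the resulting matrices $C$ and $C'$, and let $c_k=[C_k\,|\,C'_k]$. For all $u$ and all $k\ne l$,
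\begin{equation}\label{eq:final}
\norm{\tilde W_u-c_{\theta(u)}}\le\varepsilon:=\frac{\sqrt2\,\eta}{\sqrt N},\qquad
\norm{c_k-c_l}\ge\frac{9\,\delta}{10\sqrt N}\ge\frac{9\,\eta}{\sqrt{\tilde\pi N}}>\frac{6\,\varepsilon}{\sqrt{\tilde\pi}} .
\end{equation}
Lemma~\ref{lem:kmeans} gives $\err(\hat\theta)=0$. Finally, \eqref{eq:threshold} holds for all large $N$ and the right side of \eqref{eq:pnr} is non-negative, which proves the last assertion.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:variants}}\label{app:variants}

\begin{proof}
(i) For symmetric $B$ we have $LL^\top=RR^\top$, so $\norm{L_k-L_l}=\norm{R_k-R_l}\ge\delta$ for $k\ne l$. Thus \eqref{eq:final} holds with $\tilde U$ in place of $\tilde W$ and with $c_k=C_k$.

(ii) Put $\kappa=\sqrt{2/(\tilde b\tilde\pi)}$. The entries of $\tilde A$ and $\tilde Q$ lie in $[0,N]$, so both matrices have norm at most $N^2$. In particular $\tau\le N^2$, and so $\kappa>1$. By Lemma~\ref{lem:centres}, the diagonal entries of $\tilde\Sigma^{1/2}$ lie in $[N/\kappa,N]$. Scaling the points and the centres by $\tilde\Sigma^{1/2}$ therefore reduces the ratio of separation to radius by a factor of at most $\kappa$. The strengthened threshold says that $\kappa\eta\le\delta\sqrt{\tilde\pi}/10$, which supplies this factor in \eqref{eq:final}.

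(iii) Take $\tilde\pi=\frac12\min_k\pi_k$ and $\tilde b=\frac12\sigma_d(B\diag(\pi)B)$. By continuity, there is $t>0$, independent of $N$, such that both bounds in A1 hold whenever $\max_k|n_k/N-\pi_k|\le t$. By Hoeffding's inequality this fails with probability at most $2Ke^{-2t^2N}$, which is below $2N^{-2}$ for large $N$. The conditional results use A3 only through $\delta>0$, and they fail with probability at most $2N^{-2}$. Adding the two probabilities completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:core}}\label{app:core}

\begin{proof}
Here $\delta=\sqrt2$ and $\sigma_2(BD_nB)\ge b^2\tilde\pi N$. The proof of Theorem~\ref{thm:main} thus applies with $\tilde b=b^2\tilde\pi$, and \eqref{eq:threshold} becomes the stated condition. The failure probabilities are summable in $N$, so the Borel--Cantelli lemma gives the last claim.
\end{proof}

\subsection{Necessity of a Threshold on the Network Size}\label{app:large}

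This subsection is not used in the proofs above. We show that for every sufficiently large even $N$ there is a matrix $B$ for which no estimator attains \eqref{eq:pnr} with probability $1-4N^{-2}$ at that $N$.

Take $K=2$, $d=1$ and $B=xx^\top$, where $x=(\frac12,\frac12+t)^\top$ and $t=N^{-3/4}$. Let $\theta$ be uniform among the assignments with $n_1=n_2=N/2$. Then $\tilde B=axx^\top$ with $a=x^\top D_nx>N/4$, so A1 holds with $\tilde\pi=1/2$ and $\tilde b=\sigma_1(\tilde B)/N\ge1/8$. The factors $\tilde\nu=\tilde\mu=\sqrt a\,x$ satisfy A3 with $\hat\beta N=t\sqrt N/2$. The right side of \eqref{eq:pnr} is then a number $m=O(\sqrt N\log N)$.

Fano's inequality \citep[see][]{duchi2013} states that any estimator based on $A$ satisfies
\[
\PP\bigl(\err(\hat\theta)\le m\bigr)\le\frac{I(\theta;A)+\log2}{\log(1/p)},
\]
where $I$ is mutual information and $p$ is the largest value of $\PP(\err(\vartheta)\le m)$ over fixed assignments $\vartheta$. Here
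\[
p\le2\sum_{j\le m}\binom Nj\Big/\binom{N}{N/2}=2^{-N+o(N)} .
\]
Every edge probability is $\frac14+O(t)$. Given $\theta$, the law of $A$ therefore has Kullback--Leibler divergence $O(N^2t^2)$ from the law with all edge probabilities equal to $\frac14$, and so $I(\theta;A)=O(\sqrt N)$. Hence \eqref{eq:pnr} holds with probability only $O(N^{-1/2})$, on average over $\theta$ and therefore also for some fixed $\theta$.

\end{document}
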